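# CANCELLATION IN RARE-EVENT GRADIENT ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Importance sampling (IS) estimators of rare-event gradients have been judged against the rare-event probability, because cancellation can make the gradient far smaller. We ask whether accuracy relative to the gradient itself is attainable. For Gaussian inputs, piecewise polynomial integrands and piecewise linear events, there are problems in which every IS density fails. We construct an unbiased estimator that succeeds on every fixed problem in this class: either it and the gradient vanish identically at large thresholds, or its relative error decays at any prescribed polynomial rate. It uses exact arithmetic and requires the faces of the polyhedral pieces and, in degenerate geometries, finitely many threshold-independent Gaussian probabilities. Its cost per replication is polynomial in the number of faces and does not depend on the threshold. We also show that, for exponential families and arbitrary events far enough from the mean, the full gradient of the probability escapes cancellation at most parameter values.

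## 1 INTRODUCTION

Optimizing a failure probability or a tail loss by simulation requires its gradient. Infinitesimal perturbation analysis (IPA) and the likelihood ratio (LR) method express each component of the gradient as an expectation over the rare event (see Fu 2006). The integrand usually takes both signs. To determine even the sign of that component, one needs an error that is small compared with what remains after the positive and negative parts cancel.

Bai et al. (2022) study this problem for Gaussian inputs, piecewise polynomial integrands and events $\{g(X)\ge\gamma\}$ with $g$ piecewise linear. They prove that a Gaussian mixture centered at the dominating points has a second moment that is subexponentially large relative to the squared *probability* of the event. They adopt this benchmark because of possible cancellation, and they point out that its value depends on the downstream task. This leaves a basic question: how much can a rare-event gradient cancel, and can it still be estimated with small relative error?

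In this paper, we answer the question for their problem class. Changing the sampling density is not enough, since simple examples make every IS density exponentially inefficient. We instead expand the gradient along chains of faces of the polyhedral pieces and drive all chains with the same $d$ exponential random variables. We prove that all cancellation beyond an explicit power of $\gamma$ then takes place exactly, within each replication. A control variate of explicit order handles the rest. The estimator never tests whether cancellation occurs, and for each fixed problem its relative error decays at any prescribed polynomial rate (Theorem 1). It assumes exact arithmetic and knowledge of the faces and of their limiting Gaussian measures.

Two further results address parameters that vary. When the parameter enters only the polynomial coefficients, as in IPA, the guarantee is uniform in the parameter outside a small set of thresholds (Theorem 3). When it is the natural parameter of an exponential family, as in LR, a nonasymptotic inequality shows that the *full* gradient is seldom small compared with the performance, provided the event is far from the mean (Theorem 4). This inequality needs no polyhedral structure, and it identifies a setting in which the existing benchmark is adequate.

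Several earlier studies are related. Nakayama (1995) analyzes LR derivative estimators for highly reliable Markovian systems. Nakayama and Tuffin (2023) give conditions under which efficient estimators of several means yield an efficient estimator of a function of them. Dupuis et al. (2020) bound the size of rare-event sensitivities from above, whereas we need lower bounds. Beh and Morio (2026) optimize one IS density for several expectations, including a probability and its sensitivity; Example 1 below applies to every such density. Owen and Zhou (2000) sample positive and negative parts separately, which under exponential cancellation requires exponentially small relative error for each part. Li et al. (2026) obtain bounded or vanishing relative error, up to a truncation, for probabilities with a smooth boundary and a unique dominating point. We know of no earlier guarantee that allows arbitrary cancellation.

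We borrow several tools. Differentiating Gaussian polyhedral probabilities along faces is classical (Plackett 1954; Koyama 2013). The first half of Lemma 2 adapts the linear independence argument for iterated integrals of Deneufchâtel et al. (2011), and its second half is a degree count in the manner of Shidlovskii (1989). Evaluating ordered integrals at Poisson times is familiar from Beskos et al. (2006), and Li et al. (2026) also use an asymptotic approximation as a control variate. Theorem 4 is in the spirit of sublevel set estimates for functions with a large Laplacian (Steinerberger 2021).

Section 2 presents the estimator and the proofs, Section 3 works out two examples, and Section 4 concludes.

## 2 GRADIENT ESTIMATION UNDER CANCELLATION

Write $\phi$, $\Phi$ and $\bar\Phi$ for the standard normal density, distribution function and tail. Our target is

$$G(\gamma)=\sum_{i=1}^n\mathbb E\left[f_i(X)1\{X\in P_i(\gamma)\}\right].\tag{1}$$

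**Assumption 1** $X\sim N(0,I_d)$ and $P_i(\gamma)=\{x:A^{(i)}x+b^{(i)}\ge\gamma t^{(i)}\}$. Each $P_i(\gamma)$ is full-dimensional for all large $\gamma$, and each $f_i$ is a polynomial of degree at most $D$. The data $A^{(i)},b^{(i)},t^{(i)},f_i$ do not depend on $\gamma$.

After an affine change of variables, this covers $\mathbb E[f(X)1\{g(X)\ge\gamma\}]$ for any nondegenerate Gaussian $X$, whenever $f$ is polynomial and $g$ is affine on each cell of a finite polyhedral partition. Pieces that are eventually null can be dropped. In particular, it covers the IPA and LR gradients in Examples 1 and 2 of Bai et al. (2022).

By Jensen's inequality, an IS estimator of such an expectation has second moment at least

$$\left(\mathbb E\left[|f(X)|1\{g(X)\ge\gamma\}\right]\right)^2,\tag{2}$$

whatever the sampling density. This bound can be exponentially larger than $G(\gamma)^2$.

**Example 1** Let $X\sim N(\theta,I_2)$ and $g(x)=\max\{x_1,x_2/2\}$. Then

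$$\frac{\partial}{\partial\theta_2}\mathbb P(g(X)\ge\gamma)=\Phi(\gamma-\theta_1)\phi(2\gamma-\theta_2).$$

The LR integrand has $f(x)=x_2-\theta_2$, so (2) is at least $(2/\pi)\bar\Phi(\gamma-\theta_1)^2$. For every $\theta$ and every IS density, the relative second moment is at least $e^{3\gamma^2-O(\gamma)}$.

### 2.1 The Estimator

We first describe the faces. The set $\{(x,\gamma):x\in P_i(\gamma)\}$ is a polyhedron, and each of its nonempty faces projects onto an interval of the $\gamma$-axis. Choose $\gamma_0\ge1$ larger than all finite endpoints of these intervals. For $\gamma\ge\gamma_0$, the slice at $\gamma$ meets the relative interior of every face that it meets. Hence the face lattice of $P_i(\gamma)$ is constant, and each face $F$ has affine hull $z_F(\gamma)+L_F$. Here $L_F$ is a fixed subspace and $z_F(\gamma)\perp L_F$ is affine in $\gamma$.

Let $N$ be the total number of nonempty faces, counted separately for each piece and including the pieces themselves. Write $F\to F'$ if $F'$ is a facet of $F$, and let $n_{FF'}\in L_F$ be its inward unit normal. Then

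$$z_{F'}=z_F+h_{FF'}n_{FF'},\qquad h_{FF'}(\gamma)=a_{FF'}\gamma+b_{FF'}$$

for some constants $a_{FF'},b_{FF'}$, and

$$F-z_F=\{y\in L_F:n_{FF'}^\top y\ge h_{FF'}\text{ whenever }F\to F'\}.$$

Let $V_F(\gamma)$ be the standard Gaussian measure of this set within $L_F$, and put

$$\psi_F(\gamma)=(2\pi)^{-(d-\dim F)/2}e^{-\|z_F(\gamma)\|^2/2},\qquad\kappa_F=\lim_{\gamma\to\infty}V_F(\gamma).$$

Note that $\psi_{F'}=\psi_F\,\phi(h_{FF'})$. The limit $\kappa_F$ is zero if some $a_{FF'}$ is positive. Otherwise it is the Gaussian measure of the fixed polyhedron cut out by the constraints with $a_{FF'}=0$. If no slope $a_{FF'}$ vanishes, every $\kappa_F$ is therefore 0 or 1.

Next we remove the polynomials. For a polynomial $p(y,\gamma)$, let $I_F(p)$ be $\psi_F$ times the standard Gaussian integral of $p$ over $F-z_F$. For $e\in L_F$, the divergence theorem gives

$$I_F\big((e^\top y)p\big)=I_F(\partial_ep)+\sum_{F':F\to F'}(e^\top n_{FF'})\,I_{F'}\big(p(h_{FF'}n_{FF'}+y,\gamma)\big).$$

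Each polynomial on the right has smaller total degree in $(y,\gamma)$ than the one on the left. Applying this identity repeatedly, and taking powers of $\gamma$ outside the integrals, produces polynomials $r_F$ of degree at most $D$ such that

$$G=\sum_Fr_F\psi_FV_F.\tag{3}$$

The facet corresponding to $F'$ moves into $F-z_F$ at normal speed $a_{FF'}$. Thus $V_F'=-\sum_{F'}a_{FF'}\phi(h_{FF'})V_{F'}$, and

$$V_F(\gamma)=\kappa_F+\sum_{F':F\to F'}a_{FF'}\int_\gamma^\infty\phi(h_{FF'}(t))V_{F'}(t)\,dt.\tag{4}$$

To iterate (4), call a polynomial $\ell(t)=\alpha t^2/2+\beta t$ with $\alpha>0$ a *letter*. Call a finite sequence $w=(\ell_1,\dots,\ell_k)$ of letters a *word*. Define

$$y_w(\gamma)=\int_{0<s_1<\dots<s_k}\exp\Big(-\sum_{j=1}^k[\ell_j(\gamma+s_j)-\ell_j(\gamma)]\Big)ds,\qquad y_\emptyset=1.$$

A *chain* $\pi$ is a sequence $F_0\to\dots\to F_k$, with $0\le k\le d$, whose offsets $a_j\gamma+b_j$ all have $a_j\ne0$. Its word $w(\pi)$ has $\alpha_j=a_j^2$ and $\beta_j=a_jb_j$. Equations (3) and (4) give, for $\gamma\ge\gamma_0$,

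$$G(\gamma)=\sum_\pi c_\pi(\gamma)y_{w(\pi)}(\gamma),\qquad c_\pi=r_{F_0}\,a_1\cdots a_k\,\kappa_{F_k}\psi_{F_k}.\tag{5}$$

Let $\lambda$ be half the smallest nonzero $a_{FF'}^2$. (If there is none, (5) contains no integrals.) Draw the first $d$ arrival times $S_1<\dots<S_d$ of one Poisson process of rate $\lambda$, and **use them for every chain**. Set $H_\emptyset=1$ and

$$H_w(\varepsilon)=\lambda^{-k}\exp\Big(\lambda S_k-\sum_{j=1}^k\alpha_jS_j\Big)\prod_{j=1}^ke^{-\ell_j(\varepsilon S_j)}.$$

For an integer $M\ge0$, let $T_w$ consist of the terms of degree less than $M$ in the Taylor series of $H_w$ at $\varepsilon=0$. The proposed estimator is

$$Z_M(\gamma)=\sum_\pi c_\pi(\gamma)Y_{w(\pi)},\qquad Y_w=\gamma^{-k}\big[H_w(1/\gamma)-T_w(1/\gamma)+\mathbb E\,T_w(1/\gamma)\big].\tag{6}$$

**Theorem 1** Suppose that Assumption 1 holds, and let $M_0=ND+N(N-1)/2$. For every $M\ge0$, the estimator $Z_M(\gamma)$ is unbiased for $G(\gamma)$ at all $\gamma\ge\gamma_0$. Moreover, exactly one of the following holds.

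(i) For all $\gamma\ge\gamma_0$, $G(\gamma)=0$ and every realization of $Z_M(\gamma)$ is zero.

(ii) There are a face $F$, a constant $c\ne0$ and an integer $j\in[D-M_0,D]$ such that $G(\gamma)\sim c\gamma^je^{-\|z_F(\gamma)\|^2/2}$. For some constant $C$ and all large $\gamma$, every realization satisfies

$$|Z_M(\gamma)-G(\gamma)|\le C\gamma^{M_0-M}|G(\gamma)|.$$

Given the faces, their offsets and the values $r_F,\psi_F,\kappa_F$, the control variate mean takes $O(N^3(M+1))$ operations and each replication takes $O(dN^2(M+1)^2)$. Arithmetic and exponentials are taken to be exact.

The main difficulty is to bound $|G|$ from below. Terms of (5) with the same word and the same exponential factor cancel in (6) exactly as they do in (5). We must show that all other cancellation is limited.

We begin with the elementary properties of $y_w$. The density of $(S_1,\dots,S_k)$ is $\lambda^ke^{-\lambda s_k}$, so rescaling by $\gamma$ gives $y_w=\gamma^{-k}\mathbb EH_w(1/\gamma)=\mathbb EY_w$. Every derivative of $e^{-\ell_j}$ is bounded on $\mathbb R$, and $\alpha_k\ge2\lambda$. Hence $|H_w^{(M)}(\varepsilon)|\le CS_k^Me^{-\lambda S_k}$, which is bounded by a deterministic constant. Taylor's theorem gives

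$$|Y_w-y_w|\le C\gamma^{-k-M}.\tag{7}$$

It also shows that $y_w$ has an asymptotic series $\hat y_w$ in powers of $1/\gamma$.

Let $q_w=\ell_1+\dots+\ell_k$, and let $w^-$ be $w$ without its first letter. Since

$$e^{-q_w(\gamma)}y_w(\gamma)=\int_\gamma^\infty e^{-q_w(t)}y_{w^-}(t)\,dt,$$

we have

$$y_w'=q_w'y_w-y_{w^-}.\tag{8}$$

All derivatives of $y_w$ thus have asymptotic series, which must be the termwise derivatives of $\hat y_w$. In particular, the formal series also satisfy (8).

Let $\mathcal M$ be the vector space over the rational functions $\mathbb R(\gamma)$ with one basis element $e_w$ for each word. Following (8), define an additive map $\partial$ by

$$\partial(c\,e_w)=(c'+q_w'c)e_w-c\,e_{w^-},\qquad\partial(c\,e_\emptyset)=c'e_\emptyset.$$

For $v=\sum c_we_w$, let $\hat v=\sum c_w\hat y_w$, a formal Laurent series in $1/\gamma$. Then $\widehat{\partial v}=\hat v'$. The degree of a nonzero series is the largest power of $\gamma$ that it contains.

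**Lemma 2** Let $v\in\mathcal M$ be nonzero, with polynomial coordinates of degree at most $D$. Let $p$ be the dimension over $\mathbb R(\gamma)$ of the span of $v,\partial v,\partial^2v,\dots$. Then $\hat v\ne0$ and

$$\deg\hat v\ge-(p-1)D-p(p-1)/2.$$

*Proof.* Call the span $\mathcal V$. It is stable under $\partial$, and it is finite-dimensional because only suffixes of the words in $v$ occur. We first show that $e_\emptyset\in\mathcal V$.

Choose a nonzero $x=\sum x_ue_u\in\mathcal V$ whose maximal word length $k$ is as small as possible. Among these, choose one with the fewest words of length $k$. Rescale so that $x_w=1$ for one word $w$ of that length. The coefficient of $e_u$ in $\partial x-q_w'x\in\mathcal V$ is

$$x_u'+(q_u-q_w)'x_u-\sum_\ell x_{\ell u},\tag{9}$$

where $\ell u$ is $u$ with the letter $\ell$ placed in front. This element contains no longer words, no new words of length $k$, and no $e_w$. By minimality it is zero, so (9) vanishes for all $u$.

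If $u$ has length $k$ and $x_u\ne0$, it follows that $x_u'/x_u=(q_w-q_u)'$. The left side tends to zero at infinity and the right side is a polynomial, so both vanish. As $q_u(0)=q_w(0)=0$, we get $q_u=q_w$.

Suppose that $k\ge1$, and write $w=\ell_1u$. The only letter $\ell$ with $q_{\ell u}=q_w$ is $\ell_1$. Hence (9) becomes

$$x_u'-\ell_1'x_u=1.$$

This equation has no rational solution. A complex pole of $x_u$ would give a pole of higher order on the left. A nonzero polynomial $x_u$ would give a left side of positive degree, because $\ell_1'$ has degree one. Finally, $x_u=0$ is not a solution. Thus $k=0$ and $e_\emptyset\in\mathcal V$.

Once an iterate of $v$ lies in the span of its predecessors, that span is stable under $\partial$. Therefore $v,\dots,\partial^{p-1}v$ is a basis of $\mathcal V$, and

$$e_\emptyset=\sum_{j=0}^{p-1}\xi_j\,\partial^jv$$

for some rational functions $\xi_j$. The coordinates of $\partial^iv$ are polynomials of degree at most $D+i$. Apply Cramer's rule to $p$ coordinates with nonzero determinant. The denominator is a nonzero polynomial, so each nonzero $\xi_j$ satisfies

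$$\deg\xi_j\le\sum_{0\le i<p,\ i\ne j}(D+i)\le(p-1)D+p(p-1)/2.$$

Passing to series gives $1=\sum_j\xi_j\hat v^{(j)}$. Hence $\hat v\ne0$. Differentiation does not raise degrees, so $0\le\max_j\deg\xi_j+\deg\hat v$. □

*Proof of Theorem 1.* Unbiasedness follows from (5) and $\mathbb EY_w=y_w$. Extend each $z_F$ affinely to all $\gamma$, and put $Q_F(\gamma)=(\|z_F(\gamma)\|^2-\|z_F(0)\|^2)/2$. Then $\psi_F=\psi_F(0)e^{-Q_F}$, and every chain satisfies

$$q_{w(\pi)}=Q_{F_k}-Q_{F_0}.\tag{10}$$

Group the chains by the polynomial $Q_{F_k}$ and by their word. Since the random variable $Y_w$ depends on a chain only through its word,

$$G=\sum_Qe^{-Q}\sum_wc_{Q,w}\,y_w,\qquad Z_M=\sum_Qe^{-Q}\sum_wc_{Q,w}\,Y_w,\tag{11}$$

with the same polynomials $c_{Q,w}$, of degree at most $D$. If they all vanish, (i) holds.

Otherwise, fix the $Q$ that is eventually smallest among those for which $v=\sum_wc_{Q,w}e_w$ is nonzero. We claim that $p\le N$ in Lemma 2. For each face $F$, define

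$$v_F=\sum_{\pi:\ F_0=F,\ Q_{F_k}=Q}a_1\cdots a_k\,\kappa_{F_k}\psi_{F_k}(0)\,e_{w(\pi)}.$$

Then $v=\sum_Fr_Fv_F$, and (10) gives

$$\partial v_F=(Q-Q_F)'v_F-\sum_{F':F\to F'}a_{FF'}v_{F'}.$$

The $N$ vectors $v_F$ thus span a $\partial$-stable space containing $v$, which proves the claim. By Lemma 2, $j=\deg\hat v$ lies in $[D-M_0,D]$.

For any other $\tilde Q$ with a nonzero coefficient in (11), the polynomial $\tilde Q-Q$ is eventually positive and has no constant term. It therefore grows at least linearly, and these terms are exponentially negligible. This proves the asymptotic formula in (ii). By (7) and (11), $|Z_M-G|\le C\gamma^{D-M}e^{-Q}$ for large $\gamma$. Since $j\ge D-M_0$, the relative error bound follows.

For the cost, let $W(s)$ be the $N\times N$ matrix with entry $ae^{-a^2s-\ell(\varepsilon s)}$ at each pair $F\to F'$ of nonzero slope $a$ and letter $\ell$, and zero elsewhere. For $k\ge1$, the sum of $c_\pi H_{w(\pi)}(\varepsilon)$ over chains of length $k$ is

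$$\lambda^{-k}e^{\lambda S_k}\,(r_F)_F^\top\,W(S_1)\cdots W(S_k)\,(\kappa_F\psi_F)_F.$$

All these sums take $d$ vector–matrix products. We compute them once at $\varepsilon=1/\gamma$ and once as power series modulo $\varepsilon^M$, which gives the cost per replication.

Finally, $\gamma^{-k}\mathbb ET_w(1/\gamma)$ consists of the powers $\gamma^{-k},\dots,\gamma^{-k-M+1}$ of $\hat y_w$. Let $U_{F,F^*}$ be the sum of $a_1\cdots a_k\hat y_w$ over the chains from $F$ to $F^*$, all of which have the same length. Then $U_{F^*,F^*}=1$, and (8) gives

$$U_{F,F^*}'=(Q_{F^*}-Q_F)'U_{F,F^*}-\sum_{F':F\to F'}a_{FF'}U_{F',F^*}.$$

If a chain of positive length joins the two faces, $(Q_{F^*}-Q_F)'$ has degree one. Matching powers then determines each coefficient in $O(N)$ operations. There are at most $N^2M$ coefficients to find. □

Some input like the constants $\kappa_F$ cannot be avoided. Take the event $\{x_1\ge\gamma\}$, and let $f_0$ be the indicator of a fixed polyhedron in the other coordinates, with Gaussian measure $\kappa$. The target for $f_0-\kappa$ is zero. An estimator that is linear in the integrand and obeys a relative error bound for every integrand must satisfy $Z(f_0)=\kappa Z(1)$, and so it reveals $\kappa$ exactly.

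Exact arithmetic also matters. The terms that cancel can exceed $G$ by a factor exponential in $\gamma^2$, so a floating-point implementation needs correspondingly high precision.

### 2.2 Uniformity in the Integrand

If a parameter enters only the coefficients of the $f_i$, then its IPA gradients all have the form (1) with the same polyhedra. Varying the parameter can produce nearly exact cancellation, or a sign change of $G$ at a prescribed threshold. The next result shows that this affects few thresholds.

**Theorem 3 (IPA)** Fix the polyhedra and the degree $D$ in Assumption 1, and let $s>0$. There are $M$ and $C$, depending only on these, with the following property. For all polynomials $f_1,\dots,f_n$ of degree at most $D$ and all $T\ge\gamma_0$, every realization satisfies

$$|Z_M(\gamma)-G(\gamma)|\le\gamma^{-s}|G(\gamma)|$$

at all $\gamma\ge T$ outside a deterministic set of Lebesgue measure at most $CT^{-s}$. This set may depend on the $f_i$.

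*Proof.* Consider the finite-dimensional real space of sums $\sum c_we_w$, where $w$ ranges over the words of chains and the $c_w$ are polynomials of degree at most $D$. By Lemma 2, $v\mapsto\hat v$ is injective on it. Gaussian elimination gives a basis whose series have distinct degrees.

Multiply the corresponding functions by each of the distinct factors $e^{-Q_F}$. This gives functions $\chi_1,\dots,\chi_K$, independent of the $f_i$, with $\chi_\nu$ asymptotic to a nonzero multiple of $\gamma^{j_\nu}e^{-Q_\nu}$. Their *types* $(Q_\nu,j_\nu)$ are distinct, and their expansions can be differentiated termwise.

Expand (11) in this basis as $G=\sum_\nu c_\nu\chi_\nu$ with real $c_\nu$. If all $c_\nu$ vanish, then $Z_M=G=0$. Otherwise put $\mathcal E(\gamma)=\max_\nu|c_\nu|e^{-Q_\nu(\gamma)}$. By (7),

$$|Z_M-G|\le C\gamma^{D-M}\mathcal E.\tag{12}$$

Here and below, constants and the meaning of "large" do not depend on the $f_i$.

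The Wronskian satisfies

$$\operatorname{Wr}(\chi_1,\dots,\chi_K)=\chi_1^K\operatorname{Wr}\big((\chi_2/\chi_1)',\dots,(\chi_K/\chi_1)'\big).$$

The quotients have distinct types, none equal to $(0,0)$. Differentiation sends the type $(Q,j)$ to $(Q,j+\deg Q')$ if $Q\ne0$, and sends $(0,j)$ to $(0,j-1)$ if $j\ne0$. The types therefore remain distinct. By induction, the Wronskian is asymptotic to a nonzero multiple of a power of $\gamma$ times $e^{-\sum Q_\nu}$.

It follows that the matrix $(e^{Q_\nu}\chi_\nu^{(i)})_{0\le i<K,\,1\le\nu\le K}$ and its inverse have polynomially bounded entries. Hence, for some $B\ge1$ and all large $\gamma$,

$$\gamma^{-B}\mathcal E\le\max_{i<K}|G^{(i)}|,\qquad\max_{i\le K}|G^{(i)}|\le\gamma^B\mathcal E.\tag{13}$$

For a large integer $t$, divide $[t,t+1]$ into $O(t^{2B+1})$ intervals of length at most $t^{-2B-1}$. On each interval, $\mathcal E$ stays within a factor 2 of its value $\mathcal E_0$ at the left endpoint. By (13) and the mean value theorem, some $i<K$ satisfies $|G^{(i)}|\ge ct^{-B}\mathcal E_0$ throughout that interval, with $c>0$.

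We use the following sublevel set estimate (see Carbery et al. 1999). If $i\ge1$ and a smooth real function satisfies $|G^{(i)}|\ge\eta>0$ on an interval, then $\{|G|\le\tau\}$ has measure at most $C_i(\tau/\eta)^{1/i}$ there.

Set $B'=B+K(2B+s+2)$. In each small interval, the set $\{|G|<\gamma^{-B'}\mathcal E\}$ has measure $O(t^{-2B-s-2})$. When $i=0$, it is empty for large $t$. Its measure is thus $O(t^{-s-1})$ in $[t,t+1]$ and $O(T^{-s})$ in $[T,\infty)$. Outside this set, (12) gives the required bound for large $\gamma$ once $M\ge D+B'+s+1$. The remaining bounded range of thresholds is absorbed by increasing $C$. □

### 2.3 The Full Gradient Seldom Cancels

Example 1 shows that one partial derivative can be exponentially small at every parameter value. The full gradient in a natural parameter behaves differently. In this subsection we drop Assumption 1 and absorb the indicator of the event into $f$.

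**Theorem 4 (LR)** Let $X\in\mathbb R^d$ have law $e^{\theta^\top x-\Lambda(\theta)}\mu_0(dx)$. Let $f\ge0$ be measurable, and put $m(\theta)=\mathbb E_\theta f(X)$. Suppose that $\Lambda$ is finite and $0<m<\infty$ on a neighborhood of a closed ball $\Theta$ of radius $\delta$. Suppose also that, for some $R>0$ and every $\theta\in\Theta$,

$$\operatorname{Cov}_\theta(X)\preceq I_d,\qquad f(x)=0\ \text{ whenever }\ \|x-\mathbb E_\theta X\|<R.$$

If $0<\sigma<1$ and $(1-\sigma)R^2>d$, then

$$\frac1{|\Theta|}\int_\Theta\max\left\{1,\frac{R\,m(\theta)}{\|\nabla m(\theta)\|}\right\}^\sigma d\theta\le1+\frac{d(1+R/\delta)}{(1-\sigma)R^2-d}.\tag{14}$$

*Proof.* Let $\mathbb E_\theta^f$ and $\Gamma$ denote expectation and covariance under the law of $X$ reweighted by $f/m$. The field $\zeta=\nabla\log m$ equals $\mathbb E^f_\theta X-\mathbb E_\theta X$, and its Jacobian is $\Gamma-\operatorname{Cov}_\theta(X)$. The support condition gives

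$$\operatorname{tr}\Gamma=\mathbb E_\theta^f\|X-\mathbb E_\theta X\|^2-\|\zeta\|^2\ge R^2-\|\zeta\|^2.\tag{15}$$

Thus $\zeta$ has large divergence wherever it is small.

Fix $0<\eta<1$, and put $\rho=\min\{1,\max\{\eta,\|\zeta\|/R\}\}$. Define $\Psi=\zeta/(R\rho^\sigma)$ where $\|\zeta\|\le R$, and $\Psi=\zeta/\|\zeta\|$ elsewhere. This field is Lipschitz on $\Theta$, and $\|\Psi\|\le1$. Writing $e=\zeta/\|\zeta\|$, we have almost everywhere

$$R\operatorname{div}\Psi=\rho^{-\sigma}\operatorname{tr}\big[J(\Gamma-\operatorname{Cov}_\theta(X))\big],\qquad
J=\begin{cases}I_d,&\|\zeta\|\le\eta R,\\ I_d-\sigma ee^\top,&\eta R<\|\zeta\|\le R,\\ (R/\|\zeta\|)(I_d-ee^\top),&\|\zeta\|>R.\end{cases}$$

In all three cases $0\preceq J\preceq I_d$, so $\operatorname{tr}(J\operatorname{Cov}_\theta(X))\le d$. In the first two cases $J\succeq(1-\sigma)I_d$, so (15) gives $\operatorname{tr}(J\Gamma)\ge(1-\sigma)R^2(1-\rho^2)$. This also holds in the third case, where $\rho=1$. Using $\rho^{2-\sigma}\le1$, we obtain

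$$R\operatorname{div}\Psi\ge\big((1-\sigma)R^2-d\big)\rho^{-\sigma}-(1-\sigma)R^2.$$

By the divergence theorem, the average of $\operatorname{div}\Psi$ over $\Theta$ is at most $|\partial\Theta|/|\Theta|=d/\delta$. The average of $\rho^{-\sigma}$ is therefore at most the right side of (14). Let $\eta\downarrow0$ and apply monotone convergence. □

**Corollary 5** In the setting of Theorem 4, suppose that $R^2\ge4d$. Then $\|\nabla m\|\ge Rm/4$ outside a fraction at most $4d/R^2+4d/(R\delta)$ of $\Theta$. At each such parameter value, any estimator of $\nabla m$ with root mean squared error at most $\epsilon m$ has root mean squared error at most $(4\epsilon/R)\|\nabla m\|$.

*Proof.* Take $\sigma=1/2$ in (14), and apply Markov's inequality to the integrand minus one. □

For a Gaussian mean ranging over a fixed ball and a piecewise linear $g$, one can take $R$ proportional to $\gamma$ for large $\gamma$. Guarantees relative to the performance, such as Corollary 3 of Bai et al. (2022), thus hold relative to the full gradient outside a $\gamma$-dependent fraction $O(1/\gamma)$ of the ball.

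Both the exponent and the scale $d/R$ of the radius are sharp. Take $X\sim N(\theta,I_d)$, with $\Theta$ centered at zero. For $f=1\{|x_1|\ge R+\delta\}$, symmetry gives $\|\nabla m\|=O(|\theta_1|)$, so the integral in (14) is infinite at $\sigma=1$.

For the radius, let $d\ge2$, $\delta\le R$, $R^2>d$ and $f=1\{2R\le\|x\|\le3R\}$. If $\omega$ is uniform on the unit sphere and $t\ge0$, integration by parts gives

$$(d-1)\mathbb E[\omega_1e^{t\omega_1}]=t\,\mathbb E[(1-\omega_1^2)e^{t\omega_1}]\le t\,\mathbb Ee^{t\omega_1}.$$

Conditioning on $\|X\|$ shows that $\mathbb E^f_\theta X=c(\theta)\theta$ with $0\le c(\theta)\le9R^2/(d-1)$. Hence $\|\nabla m\|/(Rm)\le9R\delta/(d-1)$ on all of $\Theta$. If $\delta$ is much smaller than $d/R$, the gradient is therefore much smaller than $Rm$ everywhere in the ball.

## 3 WORKED EXAMPLES

The following examples show the two kinds of cancellation in Theorem 1. All values are derived analytically.

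### 3.1 Five Dominating Points That Cancel

Let $u_1,\dots,u_5\in\mathbb R^2$ be the unit vectors at angles $0^\circ,90^\circ,120^\circ,240^\circ,270^\circ$. They sum to zero. Let $g(x)=\max_iu_i^\top x$ and $X\sim N(\theta,I_2)$. At $\theta=0$, the derivative of $\mathbb P(g(X)\ge\gamma)$ in $\theta_1$ is

$$G(\gamma)=\mathbb E[X_11\{g(X)\ge\gamma\}]=-\mathbb E[X_11\{g(X)\le\gamma\}].$$

The last expression has the form (1) with a single pentagon.

A side whose normal makes angles $\omega$ and $\omega'$ with the neighboring normals has $V_F=1-\bar\Phi(\gamma\tan(\omega/2))-\bar\Phi(\gamma\tan(\omega'/2))$. With $\tau=\tan15^\circ=2-\sqrt3$, equation (3) gives

$$G(\gamma)=\phi(\gamma)\big[\bar\Phi(\tau\gamma)+\bar\Phi(\sqrt3\gamma)-2\bar\Phi(\gamma)\big].$$

The contributions of all five dominating points have cancelled. The decay rate comes from two vertices of the pentagon, which are local *maxima* of the distance to the origin along its boundary.

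Since $\mathbb E[|X_1|1\{g(X)\ge\gamma\}]\ge\phi(\gamma)$, every IS estimator of the LR integrand over the rare event has relative second moment at least $(1+o(1))\bar\Phi(\tau\gamma)^{-2}$. For our estimator, all $\kappa_F$ equal 1 and $\lambda=\tau^2/2$. Even without a control variate,

$$Z_0(\gamma)/G(\gamma)\to2e^{-\lambda S_1}$$

boundedly. The limit is uniform on $(0,2)$, so the relative variance tends to $1/3$.

### 3.2 Two Quadrants

Let $X\sim N(0,I_2)$. Take $f_1=25$ on $\{x_1\ge5\gamma,\ x_2\ge5\gamma\}$ and $f_2=-7$ on $\{x_1\le-\gamma,\ x_2\le-7\gamma\}$. This is the IPA gradient of a loss equal to $1+\theta f_i$ on the $i$th quadrant. Both corners lie at distance $\sqrt{50}\,\gamma$ from the origin. The expansion $\bar\Phi(x)=\phi(x)(x^{-1}-x^{-3}+O(x^{-5}))$ gives

$$G(\gamma)=25\bar\Phi(5\gamma)^2-7\bar\Phi(\gamma)\bar\Phi(7\gamma)\sim\frac{1152}{1225}\cdot\frac{e^{-25\gamma^2}}{2\pi\gamma^4}.$$

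The contributing words have $(\alpha_1,\alpha_2)=(25,25)$, $(1,49)$ and $(49,1)$. They are distinct, so Lemma 2 allows only a polynomial loss, which here is $\gamma^2$.

This cancellation does not occur within a replication, and $Z_0$ has relative standard deviation of order $\gamma^2$. By (7), the choice $M=4$ gives relative error $O(\gamma^{-2})$ in every replication. The control variate is therefore needed, although the general value $M_0=28$ is conservative here.

## 4 CONCLUSION

For a fixed Gaussian problem with polyhedral pieces and polynomial integrands, the gradient itself can serve as the efficiency benchmark. Common random numbers along chains of faces reproduce all cancellation beyond an explicit polynomial order, and a control variate handles the remainder. For the full gradient in an exponential family, with the event far from the mean, accuracy relative to the performance already suffices at most parameter values.

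The number of faces can be exponential in the dimension, and the constants in Theorems 1 and 3 are not claimed to be uniform in the polyhedra. It remains open to control individual partial derivatives uniformly as the geometry approaches a configuration with exact cancellation.
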